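\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}

\title{Step Sizes and Limits of the Picard Iteration\\ for Learning Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinantal point processes (DPPs) are widely used in machine learning to model diverse subsets, and the Picard iteration of Mariet and Sra is a standard way to fit their kernels. The iteration is known to increase the likelihood with step size one. Larger steps are faster in practice, and Mariet and Sra conjectured that every feasible larger step also increases the likelihood. This paper proves the conjecture on the whole range given by their feasibility bound, and shows that positive definiteness of the update alone is not sufficient. It then determines the exact ascent threshold as a function of the smallest eigenvalue of the scaled gradient. The threshold does not depend on the number of items, and it tends to $8$ as the scaled gradient vanishes. As a result, any step size below $8$ can be used in all but finitely many iterations without losing monotonicity. The limits of the iteration are also analyzed. A positive definite cluster point is always a stationary limit, whereas a limit on the boundary can fail to be stationary. For a sample with two items, this failure occurs from almost every initial kernel.
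\end{abstract}

\section{Introduction}
Determinantal point processes (DPPs) are probability distributions on the subsets of a ground set that favor subsets of dissimilar items. They have been applied to document summarization, image search, and product recommendation \cite{KT,GKFT}. Their appeal is largely computational, since normalization, conditioning, and sampling all reduce to linear algebra on one positive definite matrix, the kernel.

The kernel is usually estimated from observed subsets by maximum likelihood. The log-likelihood is a difference of log determinants and is not concave. It can have exponentially many critical points \cite{BMRU}, and maximizing it is NP-hard \cite{GJWX}. One therefore relies on local methods, and the basic questions about such a method are whether it increases the likelihood and where it ends.

Several methods have been proposed, including an expectation-maximization (EM) algorithm \cite{GKFT}, the Picard iteration \cite{MS15}, and a minorization-maximization algorithm that solves a Riccati equation at each step \cite{KH}. The Picard iteration is particularly simple: it replaces the kernel $L$ by $L+aL\Delta L$, where $\Delta$ is the gradient and $a$ is a step size. Mariet and Sra \cite{MS15} proved ascent for $a=1$ and observed faster progress for $a>1$. They gave a computable bound under which a larger step is feasible, and conjectured that all feasible $a\geq1$ increase the likelihood. The same gap between theory and practice appears for kernels with Kronecker structure \cite{MS16}.

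In this paper we settle the step size question. We prove that every step within the bound of Mariet and Sra is an ascent step (Theorem~\ref{thm:conj}), and we extend this to Kronecker kernels. If ``feasible'' is instead taken to mean that the new kernel is positive definite, the statement is false, and we find its exact replacement. Let $-\delta$ be the smallest eigenvalue of $L\Delta$, with $\delta=0$ if no eigenvalue is negative. Then ascent holds for
\[
0<a\leq a^*(\delta)=\frac{1-e^{-t}}{\delta},\qquad\text{where }t>0\text{ solves}\quad \frac{t}{1-e^{-t}}-1-\log\frac{t}{1-e^{-t}}=\delta t,
\]
and $a^*(0)=8$ (Theorem~\ref{thm:main}). This holds for all data and all ground sets, and $a^*(\delta)$ cannot be increased at any $\delta$ (Proposition~\ref{prop:sharp}).

We also study where the iteration ends. We prove that the whole sequence converges to a stationary point if it has a positive definite cluster point. At a limit on the boundary of the model, all first-order conditions hold except possibly one. That condition can fail, even with $a=1$. When the observed subsets have a common size $r$, the possible limits are dense among the projection kernels of rank $r$, regardless of their likelihood. Giving a small weight to the empty set and the full set removes this defect.

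The closest earlier analyses bound log determinants by their tangents. Mariet and Sra \cite{MS15} take a tangent in the variable $L^{-1}$, while Kawashima and Hino \cite{KH} take a tangent of the normalizer in $L$. For diagonal matrices in sparse Bayesian learning, Yu, Shen, and Song \cite{YSS} compare algorithms as tangents of one log determinant in different variables. We use tangents in both $L$ and $L^{-1}$ to prove Theorem~\ref{thm:conj}. Tangents are too weak for the exact threshold, because the directions in which the kernel shrinks interact with those in which it grows. The main new ingredient is a determinant inequality for projections (Lemma~\ref{lem:lower}) that controls this interaction.

Section~\ref{sec:model} introduces the model and the iteration. Section~\ref{sec:conj} proves ascent on the conjectured range. Section~\ref{sec:one} solves the problem with one item, which produces the function $a^*$, and Section~\ref{sec:general} shows that this case is the worst one. Section~\ref{sec:conv} treats convergence and its failure, and Section~\ref{sec:conclusion} concludes.

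\section{Determinantal Point Processes and the Picard Iteration}\label{sec:model}
In this section we define the iteration and express its gain in a convenient form. All matrices are real, $\preceq$ is the positive semidefinite order, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms.

The DPP on $[N]=\{1,\dots,N\}$ with kernel $L\succ0$ gives a subset $A$ the probability $\det L_A/\det(I+L)$. Here $L_A=U_A^\T LU_A$, the matrix $U_A$ consists of the columns of $I$ indexed by $A$, and $\det L_\emptyset=1$. Let $\nu$ be a probability distribution on subsets, typically the empirical distribution of a sample, and let $\E$ denote the expectation over $A\sim\nu$. The log-likelihood and its gradient are
\[
\phi(L)=\E\log\det L_A-\log\det(I+L)\leq0,\qquad
\Delta=\E\big[U_AL_A^{-1}U_A^\T\big]-(I+L)^{-1}.
\]
The Picard step with step size $a>0$, and the Picard iteration, are
\begin{equation}\label{eq:picard}
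L(a)=L+aL\Delta L,\qquad L^{(k+1)}=L^{(k)}(a_k).
\end{equation}

We will work in coordinates scaled by $L^{1/2}$. Define
\[
K=L(I+L)^{-1},\qquad P_A=L^{1/2}U_AL_A^{-1}U_A^\T L^{1/2},\qquad M=\E P_A,\qquad D=M-K.
\]
The marginal kernel $K$ satisfies $0\prec K\prec I$. Each $P_A$ is an orthogonal projection, so $0\preceq M\preceq I$ and $-I\prec D\prec I$. The matrix $D=L^{1/2}\Delta L^{1/2}$ is the scaled gradient, and
\[
L(a)=L^{1/2}XL^{1/2},\qquad X=I+aD.
\]
Two numbers will govern the step size:
\[
\sigma=\min\{\|K\|,\|I-M\|\},\qquad \delta=\max\{0,-\lambda_{\min}(D)\}.
\]
Since $D\succeq-K$ and $D\succeq M-I$, we have $0\leq\delta\leq\sigma<1$. The matrix $L(a)$ is positive definite exactly when $a\delta<1$. The feasibility bound of \cite{MS15} is $a\leq(1-\gamma)^{-1}$ with $\gamma=\max\{\lambda_{\min}(M),1/\lambda_{\max}(I+L)\}$, which in our notation reads $a\sigma\leq1$.

For a matrix $X\succ0$ and for $0\preceq Q\preceq I$, put
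\[
F(Q)=\log\det\big(I+Q(X-I)\big)=\log\det\big(I-Q+Q^{1/2}XQ^{1/2}\big).
\]
The next lemma shows that this one function describes both terms of the likelihood.

\begin{lem}\label{lem:gain}
For every $X\succ0$, we have $\phi(L^{1/2}XL^{1/2})-\phi(L)=\E F(P_A)-F(K)$.
\end{lem}
\begin{proof}
Let $L'=L+L^{1/2}(X-I)L^{1/2}$. The identity $\det(I+VW)=\det(I+WV)$ gives
\[
\frac{\det L'_A}{\det L_A}=\det\big(I+L_A^{-1}U_A^\T L^{1/2}(X-I)L^{1/2}U_A\big)=\det\big(I+P_A(X-I)\big).
\]
In the same way, $\det(I+L')/\det(I+L)=\det(I+K(X-I))$.
\end{proof}

\section{Ascent on the Conjectured Range}\label{sec:conj}
The number $\sigma$ is the smaller of two quantities. We will see that each of them corresponds to a tangent bound for the normalizer, one in the variable $X$ and the other in $X^{-1}$.

\subsection{Unstructured kernels}
We begin with the two tangent bounds and a lower bound for the data term.

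\begin{lem}\label{lem:tangent}
Let $X\succ0$, let $0\preceq Q\preceq I$, and let $P$ be an orthogonal projection. Then
\begin{enumerate}[(i)]
\item $F(Q)\leq\tr [Q(X-I)]$;
\item $F(Q)\leq\tr\log X+\tr[(I-Q)(X^{-1}-I)]$;
\item $F(P)\geq\tr [P\log X]$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) is the inequality $\log\det W\leq\tr(W-I)$ for $W\succ0$. Part (ii) follows from part (i), applied to $X^{-1}$ and $I-Q$, and the factorization
\begin{equation}\label{eq:flip}
I+Q(X-I)=\big(I+(I-Q)(X^{-1}-I)\big)X.
\end{equation}
For (iii), take an orthonormal basis $v_1,\dots,v_r$ of the range of $P$ consisting of eigenvectors of $PXP$. By Jensen's inequality, $F(P)=\sum_l\log(v_l^\T Xv_l)\geq\sum_lv_l^\T(\log X)v_l$.
\end{proof}

Let $h_1(x)=x\log x-x+1$, with $h_1(0)=1$, and $h_2(x)=x-1-\log x$. Both functions are positive except at $x=1$. We can now prove the conjecture.

\begin{thm}\label{thm:conj}
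Let $L\succ0$, $a>0$, and $X=I+aD$.
\begin{enumerate}[(i)]
\item If $a\|K\|\leq1$, then $\phi(L(a))-\phi(L)\geq a^{-1}\tr h_1(X)$.
\item If $a\|I-M\|\leq1$, then $\phi(L(a))-\phi(L)\geq a^{-1}\tr h_2(X)$.
\end{enumerate}
In particular, every step with $a\sigma\leq1$ strictly increases the likelihood, unless $\Delta=0$.
\end{thm}
\begin{proof}
(i) Suppose first that $a\|K\|<1$, so that $X\succ0$. Lemma~\ref{lem:gain} and parts (i) and (iii) of Lemma~\ref{lem:tangent} give
\[
\phi(L(a))-\phi(L)\geq\tr[M\log X]-\tr[K(X-I)]=\tr[D\log X]-\tr[Kh_2(X)].
\]
We have $D=(X-I)/a$, $K\preceq I/a$, and $h_2(X)\succeq0$. The claim follows from the identity $(x-1)\log x-h_2(x)=h_1(x)$. When $a\|K\|=1$, the matrix $L(a)$ may be only semidefinite, and the inequality follows by continuity of the subset probabilities in $a$.

(ii) Here $X=I-a(I-M)+a(I-K)\succ0$. Parts (ii) and (iii) of Lemma~\ref{lem:tangent} give
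\begin{align*}
\phi(L(a))-\phi(L)&\geq-\tr[(I-M)\log X]+\tr[(I-K)(I-X^{-1})]\\
&=\tr[D(I-X^{-1})]-\tr[(I-M)h_2(X^{-1})].
\end{align*}
Now use $I-M\preceq I/a$ and the identity $(x-1)(1-1/x)-h_2(1/x)=h_2(x)$.
\end{proof}

\subsection{Kronecker kernels}
We next consider $L=L_1\otimes L_2$, where $L_2$ has order $N_2$. Let $\Tr_1$ be the linear map with $\Tr_1(Q_1\otimes Q_2)=(\tr Q_2)Q_1$. The update of the first factor in \cite{MS16} is
\[
L_1(a)=L_1+\frac{a}{N_2}\Tr_1\big((I\otimes L_2^{-1})L\Delta L\big),
\]
and the second factor is treated symmetrically. The map $\cE(Q)=N_2^{-1}\Tr_1(Q)\otimes I$ preserves the order $\preceq$ and fixes $I$. Hence $\sigma_1:=\min\{\|\cE(K)\|,\|I-\cE(M)\|\}\leq\sigma$, and the following range is at least as large as the previous one, apart from its endpoint.

\begin{cor}
If $a\sigma_1<1$, then $L_1(a)\succ0$ and $\phi(L_1(a)\otimes L_2)\geq\phi(L)$, with equality only if $L_1(a)=L_1$.
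\end{cor}
\begin{proof}
We have $L_1(a)\otimes L_2=L^{1/2}XL^{1/2}$ with $X=I+a\cE(D)\succeq(1-a\sigma_1)I$. Every function $f(X)$ has the form $Q_1\otimes I$, so $\tr[Qf(X)]=\tr[\cE(Q)f(X)]$ for all $Q$. We may therefore replace $K,M,D$ by $\cE(K),\cE(M),\cE(D)$ in the two displayed lower bounds in the proof of Theorem~\ref{thm:conj}. The rest of that proof is unchanged.
\end{proof}

\section{Step Sizes for the One-Item Problem}\label{sec:one}
The range $a\sigma\leq1$ can stay close to $a\leq1$ even at a maximizer. To find out how large a step can be, we first solve the case $N=1$. Write $\kappa=K$, $m=M=\nu(\{1\})$, and $x=1+a(m-\kappa)$. For $x>0$, Lemma~\ref{lem:gain} reduces to
\begin{equation}\label{eq:scalar}
\phi(L(a))-\phi(L)=(m-\kappa)\log x-\big[\log(1-\kappa+\kappa x)-\kappa\log x\big].
\end{equation}
The largest value of the bracket is $J(\log x)$, where
\[
J(t)=\max_{0\leq\kappa\leq1}\big[\log(1-\kappa+\kappa e^{t})-\kappa t\big].
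\]
This function is the logarithm of Specht's ratio \cite{Specht}. Replacing $\kappa$ by $1-\kappa$ shows that it is even. We also define
\[
b(t)=\frac{J(t)}{t(1-e^{-t})}\quad(t>0),\qquad b(0)=\frac18.
\]
The next lemma collects the properties we need. The upper bound in (i) is Hoeffding's lemma \cite{Hoeffding}.

\begin{lem}\label{lem:J}
The following statements hold.
\begin{enumerate}[(i)]
\item For $t>0$, we have $J(t)=\lambda-1-\log\lambda$ with $\lambda=t/(1-e^{-t})$, and $t^2/8-t^4/576\leq J(t)\leq t^2/8$.
\item We have $b(t)\geq1-(1+\log t)/t$ for $t\geq1$, and $b(t)\geq(2+t)/16$ for $0\leq t\leq7$.
\item The function $b$ is continuous and strictly increasing on $[0,\infty)$, and it tends to $1$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $y=1-e^{-t}$, so that $J(t)=J(-t)=\max_\kappa[\log(1-y\kappa)+\kappa t]$.

(i) The maximum is attained at
\begin{equation}\label{eq:kappa}
\kappa_t=\frac1y-\frac1t=\frac12+\frac12\Big(\coth\frac t2-\frac2t\Big)\in(0,1),
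\end{equation}
which gives the formula for $J$. Differentiating it yields $J'(t)=t\kappa_t(1-\kappa_t)$. Since $0\leq\coth u-1/u\leq u/3$, we obtain $t/4-t^3/144\leq J'(t)\leq t/4$. Integration gives the two bounds.

(ii) For $t\geq1$ we have $\lambda\geq t\geq1$, so $J(t)\geq t-1-\log t$. This proves the first bound. The function $t-1-\log t-t(2+t)/16$ is concave on $[4,7]$ and exceeds $0.11$ at both endpoints, which proves the second bound on $[4,7]$. For $0<t\leq4$, we use
\[
w(t):=2t-(2+t)y=t^3\int_0^1u(1-u)e^{-tu}\,du.
\]
The integral decreases in $t$ and $w(4)>2$, so $w(t)\geq t^3/32$. By (i), $16J(t)/t\geq2t-t^3/36\geq(2+t)y$, as required.

(iii) Continuity at $0$ follows from (i). For fixed $\kappa\in(0,1)$, expanding in $y$ gives
\[
\frac{\log(1-y\kappa)+\kappa t}{ty}=\frac{\sum_{n\geq2}c_n\,y^n/(n-1)}{\sum_{n\geq2}y^n/(n-1)},\qquad c_n=\frac{n-1}{n}(\kappa-\kappa^n).
\]
This is a weighted mean of the strictly increasing sequence $c_n<1$. Its derivative with respect to $\log y$ is the covariance of $c_n$ and $n$ under the same weights, which is positive. The maximum over $\kappa$ is attained in $(0,1)$, so $b$ is strictly increasing and $b<1$. The limit follows from (ii).
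\end{proof}

By Lemma~\ref{lem:J}, the function $J(t)/t=(1-e^{-t})b(t)$ increases strictly from $0$ to $1$. For $0<\delta<1$, let $t_\delta$ be the positive root of $J(t)=\delta t$, and let $t_0=0$. We define
\begin{equation}\label{eq:astar}
a^*(\delta)=\frac1{b(t_\delta)},\qquad\text{so that}\qquad 1-\delta a^*(\delta)=e^{-t_\delta}.
\end{equation}
The function $a^*$ decreases continuously from $8$ to $1$. For example, its values at $\delta=0.05$, $0.1$, $0.25$, $0.5$ are approximately $6.6$, $5.5$, $3.5$, $1.99$. Since $J(t)\leq t^2/8$, we have $t_\delta\geq8\delta$, and hence the explicit estimate $a^*(\delta)\geq(1-e^{-8\delta})/\delta$.

We now show that no step beyond $a^*(\delta)$ can be guaranteed.

\begin{prop}\label{prop:sharp}
Let $N\geq1$, $0\leq\delta<1$, and $a>a^*(\delta)$ with $a\delta<1$. There exist a finite sample and a kernel $L\succ0$ with this value of $\delta$ such that $L(a)\succ0$ and $\phi(L(a))<\phi(L)$.
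\end{prop}
\begin{proof}
Let $N=1$ and $\delta>0$. Write $1-a\delta=e^{-t}$, so that $t>t_\delta$ and $\delta t<J(t)<\kappa_tt$. Take $\kappa=\kappa_t$ from \eqref{eq:kappa} and $m=\kappa-\delta\in(0,1)$. By \eqref{eq:scalar}, the gain is $\delta t-J(t)<0$. A small common shift of $\kappa$ and $m$ makes $m$ rational and keeps the gain negative.

For $\delta=0$, take $m=1/2$ and $\kappa=1/2-d$ with small $d>0$. The gain is $ad^2(1-a/8)+O(d^3)<0$.

For $N>1$, take $L$ diagonal, and give each additional item the diagonal entry $1$ and the frequency $1/2$. The step leaves these entries unchanged.
\end{proof}

Since $\delta a^*(\delta)<1$, such step sizes exist for every $\delta$. Positive definiteness of the update therefore does not imply ascent.

\section{The Exact Step Size Bound for General Kernels}\label{sec:general}
In this section we prove that $a^*(\delta)$ is a valid bound for every $N$. Throughout, we fix $0<a\leq a^*(\delta)$, and we write $X=I+aD$ and $\tau=t_\delta$. We subtract the linear part of $F$ by setting
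\[
G(Q)=F(Q)-\tr[Q\log X].
\]
Lemma~\ref{lem:gain} then becomes
\begin{equation}\label{eq:gainG}
\phi(L(a))-\phi(L)=\tr[D\log X]-\big[G(K)-\E G(P_A)\big].
\end{equation}

We work in an orthonormal basis of eigenvectors of $D$. The index $i$ runs over the eigenvalues of $X$ that are at most $1$, and the index $j$ over those greater than $1$. Either group may be empty. We write these eigenvalues as
\[
x_i=1-y_i=e^{-t_i},\qquad x_j=1+z_j=e^{s_j},
\]
and let $Y,T,Z,S$ be the diagonal matrices with entries $y_i,t_i,z_j,s_j$. By \eqref{eq:astar} and $D\prec I$,
\begin{equation}\label{eq:ranges}
0\leq t_i\leq\tau,\qquad 0<z_j\leq1/b(\tau).
\end{equation}

For $0\preceq Q\preceq I$, we partition $Q$ according to the two groups and define
\[
Q=\begin{pmatrix}Q_1&C\\C^\T&Q_2\end{pmatrix},\qquad R=(Z^{-1}+Q_2)^{-1},\qquad\widetilde Q=Q_1-CRC^\T.
\]
The matrix $\widetilde Q$ is a Schur complement of $Q+\diag(0,Z^{-1})\succeq0$, so $0\preceq\widetilde Q\preceq Q_1\preceq I$. Moreover,
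\[
\det\big(I+Q(X-I)\big)=\det\begin{pmatrix}I-Y^{1/2}Q_1Y^{1/2}&-Y^{1/2}CZ^{1/2}\\Z^{1/2}C^\T Y^{1/2}&I+Z^{1/2}Q_2Z^{1/2}\end{pmatrix}.
\]
Eliminating the lower right block gives
\begin{equation}\label{eq:block}
F(Q)=\log\det\big(I+Z^{1/2}Q_2Z^{1/2}\big)+\log\det\big(I-Y^{1/2}\widetilde QY^{1/2}\big).
\end{equation}
We will use this formula to bound $G(P_A)$ from below and $G(K)$ from above.

\subsection{A lower bound for the data term}
Let $\psi(u)=u-1+e^{-u}$. The following lemma strengthens Lemma~\ref{lem:tangent}(iii) by a term that measures how much a projection couples the two groups.

\begin{lem}\label{lem:lower}
Every orthogonal projection $P$ satisfies $G(P)\geq\sum_{i,j}\psi(t_i+s_j)P_{ij}^2$.
\end{lem}
\begin{proof}
We first show that, for any $0\preceq Q\preceq I$, any diagonal $T\succeq0$ of the same order, and $Y=I-e^{-T}$,
\begin{equation}\label{eq:LT}
\log\det\big(I-Y^{1/2}QY^{1/2}\big)\geq-\tr[QT]+\tr\big[(Q-Q^2)\psi(T)\big].
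\end{equation}
The Lieb--Thirring inequality \cite{LT} states that $\tr[(Y^{1/2}QY^{1/2})^n]\leq\tr[Q^nY^n]$ for positive semidefinite $Q,Y$ and integers $n\geq1$. For $n\geq2$, the right side is at most $\tr[Q^2Y^n]$. We also have $\sum_{n\geq2}Y^n/n=T-Y=\psi(T)$. Expanding the logarithm therefore bounds the left side of \eqref{eq:LT} below by $-\tr[QY]-\tr[Q^2\psi(T)]$, which equals the right side.

We now estimate the two terms of \eqref{eq:block} for $Q=P$. Since $P^2=P$, we have $P_1-P_1^2=CC^\T$ and $P_2-P_2^2=C^\T C$. Let $Y'=I-e^{-S}=(Z^{-1}+I)^{-1}$. By \eqref{eq:flip}, and by \eqref{eq:LT} applied to $I-P_2$ and $S$, the first term satisfies
\begin{align*}
\log\det\big(I+Z^{1/2}P_2Z^{1/2}\big)&=\tr S+\log\det\big(I-Y'^{1/2}(I-P_2)Y'^{1/2}\big)\\
&\geq\tr[P_2S]+\tr[C^\T C\psi(S)].
\end{align*}

For the second term, let $W_0=I-Y^{1/2}P_1Y^{1/2}$ and $W_1=I-Y^{1/2}\widetilde PY^{1/2}$. Then $0\prec W_0\preceq W_1\preceq I$. Concavity of the log determinant and the bound $R\succeq Y'$ give
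\[
\log\det W_1-\log\det W_0\geq\tr[W_1^{-1}(W_1-W_0)]\geq\tr[YCRC^\T]\geq\tr[YCY'C^\T].
\]
By \eqref{eq:LT}, we also have $\log\det W_0\geq-\tr[P_1T]+\tr[CC^\T\psi(T)]$.

We add these three estimates. The linear terms sum to $\tr[P\log X]$, and the coefficient of $P_{ij}^2$ is
\[
\psi(t_i)+\psi(s_j)+(1-e^{-t_i})(1-e^{-s_j})=\psi(t_i+s_j).\qedhere
\]
\end{proof}

\subsection{An upper bound for the normalizer}
We next bound $G(K)$ by its one-item values and a coupling term of the same form. We write $u_+=\max\{u,0\}$.

\begin{lem}\label{lem:upper}
For any positive numbers $p_j$,
\[
G(K)\leq\sum_iJ(t_i)+\sum_jJ(s_j)+\sum_{i,j}p_jt_iK_{ij}^2+\tau\sum_j\Big(1-\sqrt{p_j/z_j}\Big)_+^2.
\]
Moreover, $\sum_iK_{ij}^2\leq1/4$ for every $j$.
\end{lem}
\begin{proof}
Take $Q=K$ in \eqref{eq:block}. Hadamard's inequality and the definition of $J$ give
\begin{align*}
F(K)&\leq\sum_j\log(1+z_jK_{jj})+\sum_i\log(1-y_i\widetilde K_{ii})\\
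&\leq\sum_j\big[s_jK_{jj}+J(s_j)\big]+\sum_i\big[-t_i\widetilde K_{ii}+J(t_i)\big].
\end{align*}
Since $\widetilde K=K_1-CRC^\T$, it follows that
\[
G(K)\leq\sum_iJ(t_i)+\sum_jJ(s_j)+\tr[TCRC^\T].
\]
The lower right block of $K^2\preceq K$ reads $C^\T C\preceq K_2-K_2^2\preceq I/4$. This proves the last assertion of the lemma.

It remains to bound the trace, which vanishes if $\tau=0$. For $\tau>0$, let $V=C^\T TC/\tau$. By \eqref{eq:ranges}, we have $0\preceq V\preceq C^\T C\preceq K_2$, and hence $R\preceq(Z^{-1}+V)^{-1}$. The function $f(u)=u/(1+u)$ is concave, so
\[
\tr[RV]\leq\tr\big[(Z^{-1}+V)^{-1}V\big]=\tr f\big(Z^{1/2}VZ^{1/2}\big)\leq\sum_jf(z_jV_{jj}).
\]
For $q>0$, we have $\max_{u\geq0}[f(u)-qu]=(1-\sqrt q)_+^2$. Taking $q=p_j/z_j$ gives
\[
f(z_jV_{jj})\leq p_jV_{jj}+\Big(1-\sqrt{p_j/z_j}\Big)_+^2.
\]
We multiply by $\tau$, sum over $j$, and use $\tau V_{jj}=\sum_it_iK_{ij}^2$.
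\end{proof}

\subsection{The ascent theorem}
We will choose each $p_j$ so that the coupling terms in the two lemmas nearly cancel. The next lemma shows that the growing directions can absorb what is left.

\begin{lem}\label{lem:choice}
Let $\tau\geq0$, $0<z\leq1/b(\tau)$, and $s=\log(1+z)$. There exist $p>0$ and $q\geq0$ such that $\psi(t+s)\geq pt-q$ for all $t\geq0$, and
\begin{equation}\label{eq:choice}
\frac{s^2}8+\frac q4+\tau\Big(1-\sqrt{p/z}\Big)_+^2\leq b(\tau)\,zs.
\end{equation}
\end{lem}
\begin{proof}
We first show that $\psi(u)\geq pu-p^2$ for $u\geq0$ and $0<p\leq1$. The quotient $\psi(u)/u^2=\int_0^1(1-v)e^{-uv}\,dv$ is decreasing, and $\psi(2)>1$. Hence $\psi(u)\geq u^2/4\geq pu-p^2$ for $u\leq2$. For $u\geq2$, we have $\psi(u)\geq u-1\geq pu-p^2$. Thus any $p\in(0,1]$, together with $q=p(p-s)_+$, meets the first requirement. To prove \eqref{eq:choice}, we write $b=b(\tau)$ and use the standard bounds $s\leq z\leq s(1+z/2)$.

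\emph{The case $\tau\leq7$.} Take $p=\min\{1,s\}$, so that $q=0$. Both $z$ and $z/s$ are at most $(1+z/4)^2$, so $\sqrt{z/p}\leq1+z/4$. Consequently,
\[
1-\sqrt{p/z}\leq\frac z4\sqrt{p/z}\leq\frac{\sqrt{zs}}4.
\]
The left side of \eqref{eq:choice} is at most $(2+\tau)zs/16$, and Lemma~\ref{lem:J}(ii) applies.

\emph{The case $\tau>7$ and $z\leq1$.} By Lemma~\ref{lem:J}, we have $b\geq b(7)\geq9/16$. Take $p=z$. The left side of \eqref{eq:choice} equals $s^2/8+z(z-s)/4$, which is at most $zs/4$.

\emph{The case $\tau>7$ and $z>1$.} Again $b\geq9/16$, and now $s>\log2$. Take $p=1$. If $s\geq1$, the first two terms of \eqref{eq:choice} sum to $s^2/8\leq zs/8$. If $s<1$, they sum to $(1+(1-s)^2)/8<0.137<(\log2)/5$. In either case their sum is at most $zs/5\leq\frac25bzs$.

For the third term, let $v=z^{-1/2}$, so that $3/4\leq\sqrt b\leq v<1$. Since $v(1-v)$ decreases on this interval,
\[
(1-v)^2=zv^2(1-v)^2\leq zb\big(1-\sqrt b\big)^2\leq\tfrac{16}{49}\,zb(1-b)^2.
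\]
By Lemma~\ref{lem:J}(ii),
\[
\tau(1-b)^2\leq\frac{(1+\log\tau)^2}{\tau}\leq\frac{(1+\log7)^2}7<\frac54.
\]
The third term is therefore at most $\frac{20}{49}zb\leq\frac35bzs$. Adding the two bounds proves \eqref{eq:choice}.
\end{proof}

We can now state the main result. Together with Proposition~\ref{prop:sharp}, it shows that $a^*$ is the largest function of $\delta$ that guarantees ascent.

\begin{thm}\label{thm:main}
For every $N$, every $\nu$, every $L\succ0$, and every $0<a\leq a^*(\delta)$, the matrix $L(a)$ is positive definite and
\[
\phi(L(a))-\phi(L)\geq\Big(1-\frac a{a^*(\delta)}\Big)\tr[D\log(I+aD)]\geq\Big(1-\frac a{a^*(\delta)}\Big)\log(1+a)\,\|D\|_F^2.
\]
\end{thm}
\begin{proof}
Positive definiteness follows from \eqref{eq:astar}. The matrix $D=M-K$ is diagonal in our basis, so $\E(P_A)_{ij}=K_{ij}$ for $i$ in the first group and $j$ in the second. Lemma~\ref{lem:lower} and Jensen's inequality give
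\[
\E G(P_A)\geq\sum_{i,j}\psi(t_i+s_j)K_{ij}^2.
\]
By \eqref{eq:ranges}, Lemma~\ref{lem:choice} applies to each $z_j$ and provides numbers $p_j,q_j$ with $p_jt_i-\psi(t_i+s_j)\leq q_j$. We subtract the last display from the bound in Lemma~\ref{lem:upper}, and use $J(s_j)\leq s_j^2/8$ and $J(t_i)=b(t_i)y_it_i$. This yields
\begin{align*}
G(K)-\E G(P_A)&\leq\sum_ib(t_i)y_it_i+\sum_j\Big[\frac{s_j^2}8+\frac{q_j}4+\tau\Big(1-\sqrt{p_j/z_j}\Big)_+^2\Big]\\
&\leq b(\tau)\Big(\sum_iy_it_i+\sum_jz_js_j\Big)\\
&=b(\tau)\tr[(X-I)\log X]=\frac a{a^*(\delta)}\tr[D\log X].
\end{align*}
Substituting into \eqref{eq:gainG} proves the first inequality. The second holds because $\log(1+ad)/d$ decreases in $d$ and all eigenvalues of $D$ are less than $1$.
\end{proof}

Evaluating $a^*(\delta)$ requires one extreme eigenvalue and one scalar equation, so it does not change the order of the cost of a step. It requires no evaluation of the likelihood.

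\section{Convergence of the Iteration}\label{sec:conv}
We now turn to the sequence \eqref{eq:picard}, started at $L^{(0)}\succ0$. Fix $\alpha>0$ and $\epsilon\in(0,1)$. We call the step sizes \emph{admissible} if, for every $k$,
\[
\alpha\leq a_k\leq8\qquad\text{and}\qquad\text{either}\quad a_k\sigma^{(k)}<1\quad\text{or}\quad a_k\leq(1-\epsilon)\,a^*(\delta^{(k)}).
\]
The classical choice $a_k=1$ is admissible, since $\sigma<1$.

\subsection{Positive definite limits}
We first combine the ascent theorems with the standard argument for analytic objectives \cite{AMA}.

\begin{thm}\label{thm:conv}
For admissible step sizes, the following statements hold.
\begin{enumerate}[(i)]
\item The values $\phi(L^{(k)})$ are nondecreasing, and $\sum_k\|D^{(k)}\|_F^2\leq|\phi(L^{(0)})|/c$, where $c=\min\{\alpha/162,\ \epsilon\log(1+\alpha)\}$.
\item If $\{L^{(k)}\}$ has a positive definite cluster point, then it converges to that point, and $\Delta=0$ there. Such a cluster point exists if $\nu(\emptyset)>0$ and $\nu([N])>0$.
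\item Let $0<\bar a<8(1-\epsilon)$. The rule $a_k=\min\{\bar a,(1-\epsilon)a^*(\delta^{(k)})\}$ is admissible with $\alpha=\min\{\bar a,1-\epsilon\}$. It gives $a_k=\bar a$ for all but at most $c'|\phi(L^{(0)})|$ indices, where $c'$ depends only on $\bar a$ and $\epsilon$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) On $(0,9]$, both $h_1''$ and $h_2''$ are at least $1/81$, so both functions are at least $(x-1)^2/162$. Theorems~\ref{thm:conj} and~\ref{thm:main} therefore give
\begin{equation}\label{eq:suff}
\phi(L^{(k+1)})-\phi(L^{(k)})\geq c\,\|D^{(k)}\|_F^2.
\end{equation}
We sum over $k$ and use $\phi\leq0$.

(ii) Let $\bar L\succ0$ be a cluster point. By (i), it is stationary and $r_k=\phi(\bar L)-\phi(L^{(k)})$ decreases to $0$. If some $r_k$ vanishes, the sequence is eventually constant by \eqref{eq:suff}, so we assume $r_k>0$. Since $\phi$ is analytic, the \L ojasiewicz inequality \cite{Loj} provides $\theta\in(0,1)$ and $c_1>0$ with $|\phi(L)-\phi(\bar L)|^\theta\leq c_1\|\Delta\|_F$ on a small ball around $\bar L$. On this ball, $\|\Delta\|_F$ and $\|L\Delta L\|_F$ are bounded by constant multiples of $\|D\|_F$. Hence, whenever $L^{(k)}$ lies in the ball,
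\[
r_k^{1-\theta}-r_{k+1}^{1-\theta}\geq(1-\theta)r_k^{-\theta}(r_k-r_{k+1})\geq c_2\|L^{(k+1)}-L^{(k)}\|_F
\]
for some $c_2>0$. Choose $k$ such that $\|L^{(k)}-\bar L\|_F+r_k^{1-\theta}/c_2$ is less than the radius. Summing the inequality shows that all later iterates stay in the ball and that the sequence has finite length.

The probabilities of $\emptyset$ and $[N]$ are $\det(I-K)$ and $\det K$. If $\nu$ charges both sets, then $\phi(L^{(k)})\geq\phi(L^{(0)})$ bounds both determinants away from zero. The iterates then stay in a compact set of positive definite matrices.

(iii) Admissibility follows from $a^*>1$. Choose $\delta_0>0$ with $(1-\epsilon)a^*(\delta_0)\geq\bar a$. If $a_k<\bar a$, then $\|D^{(k)}\|_F\geq\delta^{(k)}>\delta_0$. By (i), we may take $c'=1/(c\delta_0^2)$.
\end{proof}

The constant $8$ is also the limit for local stability. For one item with $m=1/2$, the step has derivative $1-a/4$ at the maximizer $L=1$, so this point is repelling for every $a>8$.

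\subsection{Limits on the boundary}
Without a positive definite cluster point, eigenvalues of $L^{(k)}$ approach $0$ or $\infty$. It is then natural to follow the marginal kernels in the compact set $\cK=\{K:0\preceq K\preceq I\}$. The DPP with marginal kernel $K$ gives $A$ the probability $|\det(K-I_{A^c})|$, where $I_{A^c}$ is the coordinate projection onto the complement of $A$ \cite{KT}. The log-likelihood thus extends to $\cK$ as
\[
\Phi(K)=\E\log|\det(K-I_{A^c})|,\qquad\text{with gradient}\quad\Gamma(K)=\E(K-I_{A^c})^{-1},
\]
and it is analytic near every point where it is finite. We call such a point \emph{stationary} if $\tr[\Gamma(K)(K'-K)]\leq0$ for all $K'\in\cK$. Equivalently, the positive part of $\Gamma(K)$ is supported on $\ker(I-K)$ and its negative part on $\ker K$. Every local maximizer of $\Phi$ on $\cK$ with finite value is stationary.

Let $B=K(I-K)$. The chain rule gives $\Delta=(I-K)\Gamma(I-K)$, and hence $D=B^{1/2}\Gamma B^{1/2}$. Using $X^{-1}=I-aD+a^2DX^{-1}D$, we can write the step in two ways:
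\begin{equation}\label{eq:two}
L(a)=L+aK\Gamma K,\qquad L(a)^{-1}=L^{-1}-a(I-K)\widehat\Gamma(I-K),
\end{equation}
where $\widehat\Gamma=\Gamma-a\Gamma B^{1/2}X^{-1}B^{1/2}\Gamma$. These formulas determine which first-order conditions survive in the limit.

\begin{prop}\label{prop:kkt}
Suppose that the step sizes are admissible and $K^{(k)}\to K$. Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto $\ker K$ and $\ker(I-K)$, let $\Pi_*=I-\Pi_0-\Pi_1$, and let $\Gamma=\Gamma(K)$. Then
\[
\Pi_*\Gamma=0,\qquad\Pi_0\Gamma\Pi_0\preceq0,\qquad\Pi_1\Gamma\Pi_1\succeq0.
\]
Hence $K$ is stationary if and only if $\Pi_0\Gamma\Pi_1=0$. This holds if $\nu(\emptyset)>0$ or $\nu([N])>0$.
\end{prop}
\begin{proof}
By monotonicity, $\Phi(K)$ is finite, so $\Gamma(K^{(k)})\to\Gamma$. Since $D^{(k)}\to0$, we have $X^{(k)}\to I$ and $\Pi_*\Gamma\Pi_*=0$. We will use the fact that $W\succeq0$ and $\Pi_*W\Pi_*=0$ imply $\Pi_*W=0$.

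Let $n_k=\sum_{l<k}a_l$. Summing the first formula in \eqref{eq:two} gives $L^{(k)}/n_k\to K\Gamma K$. This limit is positive semidefinite, so $\Pi_1\Gamma\Pi_1\succeq0$ and $\Pi_*\Gamma\Pi_1=0$.

Along a subsequence, $\sum_{l<k}a_l^2/n_k$ converges to some $\hat a$. The second formula then gives
\[
(L^{(k)})^{-1}/n_k\to-(I-K)(\Gamma-\hat a\,\Gamma B\Gamma)(I-K)\succeq0.
\]
Since $\Pi_*\Gamma B=0$, the same fact yields $\Pi_*\Gamma\Pi_0=0$. Thus $\Pi_*\Gamma=0$ and $B\Gamma=0$, and the last display implies $\Pi_0\Gamma\Pi_0\preceq0$.

Finally, finiteness of $\Phi(K)$ forces $\Pi_1=0$ if $\nu(\emptyset)>0$, and $\Pi_0=0$ if $\nu([N])>0$.
\end{proof}

\subsection{Convergence to nonstationary points}
The block $\Pi_0\Gamma\Pi_1$ is the derivative of the likelihood under rotations between $\ker K$ and $\ker(I-K)$. We now show that the iteration can stop rotating before this derivative vanishes.

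\begin{thm}\label{thm:freeze}
Suppose that all sets in the support of $\nu$ have size $r$, where $0<r<N$. Let $\Pi$ be any orthogonal projection of rank $r$ with $\Phi(\Pi)>-\infty$, and let $\rho>0$ and $0<\alpha\leq8$. There is a nonempty open set of initial kernels such that, for all step sizes in $[\alpha,8]$, the iterates are positive definite and $K^{(k)}$ converges to a projection of rank $r$ within distance $\rho$ of $\Pi$.
\end{thm}
\begin{proof}
We first compute the diagonal blocks of $\Gamma(\Pi)$. Let $Q=I_{A^c}$ with $\nu(A)>0$. Since $\Pi-Q$ is invertible, the ranges of $\Pi$ and $Q$ meet only in $0$. If $(\Pi-Q)u=\Pi v$, then $Qu$ lies in both ranges, so $Qu=0$ and $\Pi u=\Pi v$. Thus $\Pi(\Pi-Q)^{-1}\Pi=\Pi$. Applying the same argument to $I-\Pi$ and $I-Q$, and averaging, we obtain
\[
\Pi\,\Gamma(\Pi)\,\Pi=\Pi,\qquad(I-\Pi)\Gamma(\Pi)(I-\Pi)=-(I-\Pi).
\]

For $K$ near $\Pi$, let $\Pi_K$ be the spectral projection for its $r$ largest eigenvalues. Note that $B=0$ at $K=\Pi$. By continuity, after decreasing $\rho$ we can find $g>0$ such that, for all $K\in\cK$ with $\|K-\Pi\|\leq\rho$ and all $0<a\leq8$,
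\begin{gather*}
\|\Gamma\|\leq g,\qquad8g\|B\|\leq\tfrac12,\\
\|K\Gamma K-\Pi_K\|\leq\tfrac12,\qquad\|(I-K)\widehat\Gamma(I-K)+(I-\Pi_K)\|\leq\tfrac12.
\end{gather*}
In particular, $X\succeq I/2$ on this set.

Order the eigenvalues of $L$ decreasingly, and let $\omega(L)=\min\{\lambda_r(L),1/\lambda_{r+1}(L)\}$. Then $\|B\|\leq1/\omega(L)$. We apply the Courant--Fischer theorem to the two formulas in \eqref{eq:two}, testing the first on the range of $\Pi_K$ and the second on its orthogonal complement. This gives
\[
\omega(L(a))\geq\omega(L)+a/2.
\]
Moreover, the marginal kernel $K'$ of $L(a)$ satisfies
\[
K'-K=(I-K')(L(a)-L)(I-K)=a\big(B-(K'-K)K\big)\Gamma B,
\]
which implies $\|K'-K\|\leq16g\|B\|^2\leq16g/\omega(L)^2$.

Now take any $L^{(0)}$ with
\[
\|K^{(0)}-\Pi\|+\sum_{k\geq0}\frac{16g}{(\omega(L^{(0)})+\alpha k/2)^2}<\rho.
\]
This condition is open, and it holds at $u\Pi+u^{-1}(I-\Pi)$ for large $u$. By induction, $K^{(k)}$ stays within distance $\rho$ of $\Pi$ and has summable increments. Since $\omega(L^{(k)})\to\infty$, the limit is a projection of rank $r$.
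\end{proof}

The projections of rank $r$ with finite likelihood form a dense open subset of the Grassmannian. On each component of this subset, $\Phi$ is analytic and tends to $-\infty$ at the boundary, so it is not constant. The nonstationary projections are therefore open and dense, and Theorem~\ref{thm:freeze} gives nonstationary limits for every such $\nu$. The likelihood of the limit can be arbitrarily low.

The initial kernels in that proof are badly conditioned. The next result shows that the failure does not depend on this.

\begin{prop}\label{prop:two}
Let $N=2$, and let $\nu$ be uniform on the two sets $\{1\}$ and $\{2\}$. Suppose that $L^{(0)}_{11}\neq L^{(0)}_{22}$ and $L^{(0)}_{12}\neq0$. Take $a_k=1$, or any step sizes in $[\alpha,2]$ that keep the iterates positive definite. Then $K^{(k)}$ converges to a nonstationary point, and
\[
\lim_{k\to\infty}\phi(L^{(k)})<\sup_{L\succ0}\phi(L)=-\log2.
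\]
\end{prop}
\begin{proof}
Write $u=L_{11}$, $v=L_{22}$, $w=L_{12}$, $d=\det L$, and $n=1+u+v+d$. Then $K=(L+dI)/n$, and $L\Delta L=K-\frac d2\diag(1/v,1/u)$. Marking the next iterate with a prime and setting $\mu=1+a/n$, we obtain
\begin{gather*}
w'=\mu w,\qquad u'-v'=\Big(\mu-\frac{ad}{2uv}\Big)(u-v),\\
u'+v'=\mu(u+v)+ad\Big(\frac2n-\frac{u+v}{2uv}\Big).
\end{gather*}
Since $(u+v)/(2uv)\geq2/(u+v)>2/n$, the ratio $(u+v)/|w|$ decreases. It is at least $2$, so it converges.

We have $\tr D=1-\tr K=(1-d)/n$, and hence $d'=d\det X\leq d\exp(a(1-d)/n)$. Thus $d$ stays bounded. As $|w|$ increases, $n/|w|$ stays bounded too. The increments $|w'|-|w|=a|w|/n$ are then bounded below by a positive constant, so $|w|$ grows at least linearly in $k$. It follows that $d/(uv)\leq d/w^2=O(k^{-2})$.

Each step multiplies $(u-v)/|w|$ by $1-ad/(2\mu uv)$. This factor lies in $(0,1)$, because $d<uv$ and $a\leq2$, and it equals $1-O(k^{-2})$. Hence $(u-v)/|w|$ has a nonzero limit. Consequently, $L/|w|$ converges to a matrix of rank one with unequal positive diagonal entries. The kernel $K^{(k)}$ converges to the projection onto its range, whose diagonal is $(p,1-p)$ with $p\in(0,1)$ and $p\neq1/2$.

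On projections of rank one, $\Phi=\frac12\log(p(1-p))$. A rotation of the limit changes this value to first order, so the limit is not stationary. Finally, the probabilities of $\{1\}$ and $\{2\}$ sum to at most $1$. Thus $\Phi\leq-\log2$ on $\cK$, with equality at the projections with $p=1/2$, and these are limits of kernels with $0\prec K\prec I$.
\end{proof}

A small change in the data restores convergence from every initial kernel.

\begin{cor}
Let $\eta>0$. Add the weight $\eta$ to each of $\nu(\emptyset)$ and $\nu([N])$, renormalize, and run the iteration on the new distribution with admissible step sizes. Then $K^{(k)}$ converges to a kernel $K$ such that
\[
\max_{K'\in\cK}\tr[\Gamma(K)(K'-K)]\leq\eta N,
\]
where $\Gamma$ is the gradient of the original log-likelihood.
\end{cor}
\begin{proof}
The new objective is a positive multiple of $\Phi(K)+\eta\log\det K+\eta\log\det(I-K)$. By Theorem~\ref{thm:conv}(ii), the iterates converge to a point $0\prec K\prec I$ with $\Gamma(K)=\eta(I-K)^{-1}-\eta K^{-1}$. An eigenvalue $\kappa$ of $K$ corresponds to the eigenvalue $g=\eta/(1-\kappa)-\eta/\kappa$ of $\Gamma(K)$. It contributes $\max\{g(1-\kappa),-g\kappa\}\leq\eta$ to the maximum.
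\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have proved that the Picard iteration increases the likelihood on the whole range of step sizes given by the feasibility bound of Mariet and Sra. We have also found the exact ascent threshold in terms of the smallest eigenvalue of the scaled gradient. The worst case occurs with a single item, so neither the size of the ground set nor the correlations between items reduce the guaranteed step. Monotonicity does not, however, ensure a stationary limit. The only obstruction at a limit is a rotation between the eigenspaces of the marginal kernel for the eigenvalues $0$ and $1$, and it arises from an open set of initial kernels for all data of a fixed size $0<r<N$.

Two questions remain open. We have not proved that the marginal kernels of the unmodified iteration converge for all data when they approach the boundary, and Proposition~\ref{prop:kkt} assumes this convergence. The exact threshold for Kronecker kernels is also unknown, because the proof of Theorem~\ref{thm:main} uses that $X$ commutes with the full scaled gradient.

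\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp.~531--547.
\bibitem{BMRU} V.-E. Brunel, A. Moitra, P. Rigollet, and J. Urschel, \emph{Rates of estimation for determinantal point processes}, in Conference on Learning Theory, 2017.
\bibitem{GKFT} J. Gillenwater, A. Kulesza, E. Fox, and B. Taskar, \emph{Expectation-maximization for learning determinantal point processes}, in Advances in Neural Information Processing Systems, 2014.
\bibitem{GJWX} E. Grigorescu, B. Juba, K. Wimmer, and N. Xie, \emph{Hardness of maximum likelihood learning of DPPs}, in Conference on Learning Theory, 2022.
\bibitem{Hoeffding} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc., 58 (1963), pp.~13--30.
\bibitem{KH} T. Kawashima and H. Hino, \emph{Minorization-maximization for learning determinantal point processes}, Trans. Mach. Learn. Res., 2023.
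\bibitem{KT} A. Kulesza and B. Taskar, \emph{Determinantal point processes for machine learning}, Found. Trends Mach. Learn., 5 (2012), pp.~123--286.
\bibitem{LT} E. H. Lieb and W. E. Thirring, \emph{Inequalities for the moments of the eigenvalues of the Schr\"odinger Hamiltonian and their relation to Sobolev inequalities}, in Studies in Mathematical Physics, Princeton University Press, 1976, pp.~269--303.
\bibitem{Loj} S. \L ojasiewicz, \emph{Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels}, in Les \'Equations aux D\'eriv\'ees Partielles, CNRS, Paris, 1963, pp.~87--89.
\bibitem{MS15} Z. Mariet and S. Sra, \emph{Fixed-point algorithms for learning determinantal point processes}, in International Conference on Machine Learning, 2015; arXiv:1508.00792.
\bibitem{MS16} Z. Mariet and S. Sra, \emph{Kronecker determinantal point processes}, in Advances in Neural Information Processing Systems, 2016; arXiv:1605.08374.
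\bibitem{Specht} W. Specht, \emph{Zur Theorie der elementaren Mittel}, Math. Z., 74 (1960), pp.~91--98.
\bibitem{YSS} F. Yu, L. Shen, and G. Song, \emph{Hyperparameter estimation for sparse Bayesian learning models}, arXiv:2401.02544, 2024.
\end{thebibliography}

\end{document}
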